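# On the Exact Boundary of Q-learning Convergence in Non-Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov decision process, Q-learning converges however the agent explores. The same is known for non-Markov domains in which the optimal Q-value depends only on the agent's state. We determine exactly when this guarantee holds. We call a history-based process *balanced* if, for some Q-table, the Bellman errors of each state-action pair can be absorbed by a bounded account kept for that pair. In every history-based process, balance is equivalent to stability of Q-learning and implies its convergence. Under a recurrence assumption it is also necessary for convergence under all exploration policies, and the amount of imbalance gives the worst-case asymptotic error within sharp factors. For finite partially observable domains, convergence under all persistently exploring policies is decidable in polynomial time. One fixed policy, arbitrarily close to uniform exploration, exposes every failure. Balance is strictly weaker than Q-value uniformity. In episodic tasks with at least two actions, however, any nonzero aggregation error destroys the guarantee.

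## 1 Introduction

Q-learning [Watkins and Dayan, 1992] separates learning from exploration. In a finite Markov decision process (MDP) it converges whenever every state-action pair is tried infinitely often [Tsitsiklis, 1994]. One theorem therefore covers ε-greedy exploration, optimistic exploration and data supplied by another agent.

In applications, the state is a summary of the history and is rarely Markov. Majeed and Hutter [2018] showed that the guarantee survives in *Q-value uniform decision processes* (QDPs), where histories with the same state have the same optimal Q-values. They present QDP as the largest class on which Q-learning converges. Their necessity argument shows that uniformity is needed for the limit to equal $Q^*$, but it does not show that uniformity is needed for a limit to exist. They also ask which conditions give convergence when the aggregation is only approximate.

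We settle both questions for guarantees that, like theirs, hold under every exploration policy. The idea can be seen in a card game. Suppose the outcomes of each state-action pair are dealt from its own deck, which is refilled when empty. The next outcome is predictable, but the agent cannot bias the long-run average, because an unwanted card waits for the next visit. If pairs share a deck, the agent can steer good cards to one pair and bad cards to another. We prove that a general form of the private deck, which we call a *ledger*, accounts for all convergence beyond QDP.

Our results are the following.

- In every history-based process, ledgers characterize stability of Q-learning and imply convergence. Under a recurrence assumption they characterize convergence and give upper and lower bounds on the asymptotic error (Theorem 6).
- In a finite partially observable MDP (POMDP), the condition can be tested in polynomial time. Convergence under a single nearly uniform policy implies convergence under all exploring policies (Theorem 7 and Corollary 8).
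- In episodic and in suitably mixing domains, Q-value uniformity is indeed necessary (Theorem 9).

Section 2 fixes the framework and Section 3 defines the new class. Section 4 states the results, and Section 5 compares them with earlier work. Section 6 gives the proofs. Section 7 works through examples, and Section 8 concludes.

## 2 Setup

The action set $\mathcal A$ is finite and the observation set $\mathcal O$ is countable. Each observation $o$ includes a reward $r(o)\in[-1,1]$. A history is a word $h_t=o_0a_0o_1\dots a_{t-1}o_t$.

**Definition 1 (History-based Decision Process (HDP))** *An HDP consists of a law for $o_0$ and a kernel $P(o\mid h,a)$ for the next observation. The set $\mathcal H$ contains the histories that have positive probability under some action sequence.*

For bounded $g:\mathcal H\to\mathbb R$, write $Pg(h,a):=\sum_oP(o\mid h,a)g(hao)$. All norms are sup-norms. A map $\phi$ from $\mathcal H$ onto a finite set $\mathcal S$ gives the state $s_t:=\phi(h_t)$. A *pair* is an element $i\in\mathcal S\times\mathcal A$. The indicator $\chi_i(h,a)$ equals 1 if $(\phi(h),a)=i$ and 0 otherwise.

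A *behavior* chooses actions using the history and private randomness. Let $\mathcal F_t$ contain $h_t$, $a_t$ and the randomness used so far. A path is *exploring* if it plays every pair infinitely often. A behavior is exploring if almost all its paths are.

A *table* is a function $q:\mathcal S\times\mathcal A\to\mathbb R$, and $v_q(s):=\max_aq(s,a)$. Fix $\gamma\in[0,1)$. The temporal-difference (TD) error of $q$ and its conditional mean are

$$d_t(q):=r(o_{t+1})+\gamma v_q(s_{t+1})-q(s_t,a_t),\qquad \delta_q(h,a):=\mathbb E[d_t(q)\mid h_t=h,\ a_t=a].\tag{1}$$

Q-learning starts from any table $q_0$. If time $t$ is the $k$-th visit to $(s_t,a_t)$, it changes that entry only:

$$q_{t+1}(s_t,a_t):=q_t(s_t,a_t)+\alpha_k\,d_t(q_t).\tag{2}$$

The learning rates are deterministic, may differ between pairs, and satisfy

$$0<\alpha_k\le1,\qquad \sum_k\alpha_k^2<\infty,\qquad 0\le\frac1{\alpha_{k+1}}-\frac1{\alpha_k}\le1.\tag{3}$$

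This implies $\sum_k\alpha_k=\infty$. It covers $k^{-\omega}$ for $\omega\in(1/2,1]$, as well as $1/(m+k)$ and $(m+1)/(m+k)$ for $m\ge0$. By induction, $\|q_t\|\le\max\{\|q_0\|,1/(1-\gamma)\}$.

The optimal value $Q^*(h,a)$ is the unique bounded solution of the Bellman equation on histories. The process is a QDP if $Q^*(h,a)=q(\phi(h),a)$ for some table $q$. Equivalently, $\delta_q\equiv0$ for some $q$.

## 3 Balanced Decision Process (BDP)

A QDP has zero expected error at every visit. We allow an error at one visit to be repaid at later visits to the same pair.

**Definition 2 (Ledger)** *A ledger with slack $\theta\ge0$ for a table $q$ and a pair $i$ is a bounded function $g:\mathcal H\to\mathbb R$ such that, for all $h$ and $a$,*

$$\big|\chi_i(h,a)\,\delta_q(h,a)+Pg(h,a)-g(h)\big|\le\theta\,\chi_i(h,a).\tag{4}$$

One can read $g(h)$ as the error still owed to pair $i$. When $i$ is played, the expected error is paid out of the ledger, up to the slack. When another pair is played, the ledger may fluctuate but its expectation must not change.

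**Definition 3 (Imbalance and BDP)** *Let $\kappa_i(q)$ be the infimum of the slacks of all ledgers for $q$ and $i$. The imbalance of $q$ is $\kappa(q):=\max_i\kappa_i(q)$. The process is balanced, or a BDP, if $\kappa(q)=0$ for some table $q$.*

Using the same ledger for two tables gives

$$|\kappa(q)-\kappa(q')|\le(1+\gamma)\|q-q'\|.\tag{5}$$

The ledger $g=0$ gives

$$\kappa(q)\le\|\delta_q\|\le(1+\gamma)\sup_{h,a}|Q^*(h,a)-q(\phi(h),a)|.\tag{6}$$

Hence MDP $\subseteq$ QDP $\subseteq$ BDP, and a small aggregation error implies a small imbalance. Section 7 gives a BDP whose aggregation error is large.

## 4 Main Results

### General processes

We use a stochastic form of Lyapunov stability.

**Definition 4 (Stable table)** *A table $q$ is stable if for every $\theta>0$ there is an $m$ with the following property. Start Q-learning at any history, with $q_0=q$ and $\alpha_k=1/(m+k)$. Then under every behavior, $\Pr(\sup_t\|q_t-q\|>\theta)\le\theta$.*

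For a converse about limits, an opportunity to bias the learner must be able to return. A *plan* at $h$ is a possibly randomized rule that acts from $h$ and stops after a bounded number of steps. Its *outcome* is the list of transitions $(s,a,r,s')$ it produces.

**Assumption 5 (Recurrence)** *There are $c>0$ and $L\in\mathbb N$ such that, for all histories $h,h'$ and every plan $\sigma$ at $h$, some plan $\sigma'$ at $h'$ satisfies*

$$\Pr(\sigma'\text{ produces at most }L\text{ transitions followed by an element of }E)\ \ge\ c\,\Pr(\text{the outcome of }\sigma\text{ is in }E)$$

*for every set $E$ of outcomes.*

Section 6 verifies this for all finite communicating POMDPs and for a family with infinitely many hidden states.

**Theorem 6 (Q-learning Convergence and BDP)** *Consider any HDP and any map $\phi$.*

*(a) Under every behavior, almost every exploring path satisfies*

$$\limsup_t\|q_t-q\|\le\frac{\kappa(q)}{1-\gamma}\qquad\text{for all tables }q.$$

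*(b) A table $q$ is stable if and only if $\kappa(q)=0$.*

*(c) Under Assumption 5 there is an exploring behavior, independent of $q_0$ and the learning rates, under which almost surely*

$$\limsup_t\|q_t-q\|\ge\frac{\kappa(q)}{1+\gamma}\qquad\text{for all tables }q.$$

*Consequently, under Assumption 5, Q-learning converges almost surely under every exploring behavior if and only if the process is a BDP.*

Section 7 shows that both constants are sharp and that Assumption 5 cannot be dropped from (c).

### Finite POMDPs

A finite POMDP has a finite hidden state set $\mathcal X$, transition matrices $T_a$, an initial law, and an observation $o(x)$ for each hidden state. We take $\mathcal O$ finite and let $\phi$ depend on the last observation. This covers any map computed by a finite automaton, since the automaton's state can be appended to both the hidden state and the observation.

The POMDP is *communicating* if $\bar T:=|\mathcal A|^{-1}\sum_aT_a$ is irreducible. In that case let $\mu$ be the stationary row vector of $\bar T$. Define $\phi(x)$, $\chi_i(x,a)$ and $\delta_q(x,a)$ as before, with the hidden state in place of the history. Let $q^\circ$ solve

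$$\sum_{x:\phi(x)=s}\mu(x)\,\delta_{q^\circ}(x,a)=0\qquad\text{for all }(s,a).\tag{7}$$

After normalization this is the Bellman equation of an MDP on $\mathcal S$, so $q^\circ$ exists and is unique. For each pair $i$, choose $g_i\in\mathbb R^{\mathcal X}$ so that

$$u_i(x,a):=\chi_i(x,a)\delta_{q^\circ}(x,a)+T_ag_i(x)-g_i(x)\quad\text{satisfies}\quad\sum_au_i(x,a)=0\ \text{ for all }x.\tag{8}$$

This is a Poisson equation for $\bar T$, and (7) makes it solvable.

Let $\Pi_o$ be the diagonal projection onto the hidden states with observation $o$. For a word $w=o_0a_0\dots o_k$, put

$$\mu_w:=\mu\,\Pi_{o_0}T_{a_0}\Pi_{o_1}\cdots T_{a_{k-1}}\Pi_{o_k}.$$

The *linear test* is the condition

$$\mu_w\cdot u_i(\cdot,a)=0\qquad\text{for all }w,\ i,\ a.\tag{9}$$

We also define one behavior, the *probe*. Fix any $p_0\in(0,1)$. A *mode* is a triple $(w,a,p)$ with rational $p\in[0,p_0]$. In this mode, if the history ends in $w$, the agent is forced to play $a$ with probability $p$. In all other cases it acts uniformly. The probe divides time into blocks, with block $j$ of length $j!$, and assigns every mode to infinitely many blocks. It depends only on $\mathcal O$, $\mathcal A$ and $p_0$, and its action law is always within total variation $p_0$ of uniform.

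**Theorem 7 (Finite POMDPs)** *For a finite communicating POMDP, any $q_0$ and any rates satisfying (3), the following are equivalent.*

1. *Q-learning converges almost surely under every exploring behavior.*
2. *Q-learning converges with positive probability under the probe.*
3. *The process is a BDP.*
4. *The linear test (9) holds.*

*The limit is then $q^\circ$. For rational data, the conditions are decidable in polynomial time.*

Call a behavior *soft* if, at every step, it gives each action a conditional probability of at least some fixed positive constant.

**Corollary 8 (No communication assumption)** *In any finite POMDP, Q-learning converges almost surely under every soft behavior if and only if every reachable recurrent class of $\bar T$ passes the linear test. For rational data this is decidable in polynomial time.*

### When uniformity is necessary

A history is a *copy* of a one-letter history $o$ if $P$ and $\phi$ continue from it exactly as they do from $o$. The process is *restartable* if, for every history, pair $i$ and one-letter history $o$, some behavior almost surely reaches a copy of $o$ without playing $i$.

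An episodic task is restartable if it has at least two actions, its episodes end almost surely under every behavior, and its map restarts with each episode. No bound on the number of hidden states is needed.

**Theorem 9 (Necessity of QDP)**

*(a) If a restartable process is not a QDP, then under some exploring behavior Q-learning almost surely has no limit.*

*(b) Suppose a finite communicating POMDP has at least two actions and each $T_a$ has a single recurrent class. Then it is a BDP if and only if the process started from $\mu$ is a QDP.*

Outside QDP the limit cannot equal $Q^*$. It still certifies the long-run performance of its greedy policy against policies with unlimited memory.

**Proposition 10 (Quality of the limit)** *In any HDP and for any table $q$, every behavior almost surely has upper long-run average reward at most $(1-\gamma)\max_sv_q(s)+\kappa(q)$. The greedy policy of $q$ almost surely has lower long-run average reward at least $(1-\gamma)\min_sv_q(s)-\kappa(q)$.*

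## 5 Related Work

The closest result is that of Majeed and Hutter [2018], which extends the finite-state result of Li *et al.* [2006]. For rates satisfying (3), it is the case $g=0$, $\theta=0$ of Theorem 6(a). Their theorem also allows irregular rates. Error bounds in terms of the aggregation error go back to Tsitsiklis and Van Roy [1996]. The imbalance can be much smaller than that error, and it also gives a lower bound in each recurrent environment.

A second line of work fixes the behavior, or assumes ergodic properties of the joint process of agent and environment. It includes Singh *et al.* [1994], Kara and Yüksel [2024], Chandak *et al.* [2024] and, for periodic policies, Sinha *et al.* [2024]. The limit then generally depends on the behavior. Theorem 7 shows that, outside BDP, convergence under uniform exploration is lost under an arbitrarily small history-dependent perturbation.

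Eberhard *et al.* [2026] study a variant that holds its action until the state changes. For a fixed behavior in an undiscounted episodic POMDP, they prove convergence to an optimal reactive policy under *rewire-robustness*, a condition weaker than uniformity. Their condition concerns the greedy policy, whereas ours concerns the table. Their quasi-Markov domains have natural ledgers (Section 7).

Gopalan and Thoppe [2022] analyze oscillation under ε-greedy exploration with function approximation. A recent preprint [Coarse Learning, 2026] constructs an aggregated MDP in which Q-learning almost surely cycles. Those works study particular exploration rules and do not classify environments. Dong *et al.* [2022] bound the regret of an optimistic agent in general environments without requiring its table to converge.

Several of our tools are borrowed:

- Lemma 11 is a version of the pathwise noise conditions for stochastic approximation [Wang *et al.*, 1996].
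- Lemma 12 uses the martingale-coboundary method [Gordin, 1969; Benveniste *et al.*, 1990].
- Lemma 13 is a controlled analogue of the theorem of Gottschalk and Hedlund [1955]. Its interpolation step resembles the martingale sandwich of Jouini and Kallal [1995].
- Theorem 7 uses perturbation of Markov chains [Schweitzer, 1968] and the span computation for probabilistic automata [Tzeng, 1992].

## 6 Convergence Proof

Fix a table $q$ and let $B:=1+2\|q\|$, so that $|d_t(q)|\le B$. Define an auxiliary table by $z_0=0$ and the update

$$z_{t+1}(s_t,a_t):=(1-\alpha_k)\,z_t(s_t,a_t)+\alpha_k\,d_t(q),$$

with the same rates as in (2). For a fixed pair $i$, let $D_k$ be the value of $d_t(q)$ at its $k$-th visit. Let $Z_k$ be its entry of $z$ after that visit, and let $Y_n:=D_1+\dots+D_n$.

**Lemma 11 (Reduction to averages)** *On every exploring path, with $R:=\limsup_t\|q_t-q\|$,*

$$(1-\gamma)R\le\limsup_t\|z_t\|\le(1+\gamma)R,\tag{10}$$

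$$\limsup_n|Y_n|/n\le(1+\gamma)R.\tag{11}$$

*If $q_0=q$, then (10) holds on every path with suprema in place of upper limits. On every path, $|Y_n|\le(n+1/\alpha_1)\sup_k|Z_k|$.*

**Proof.** Put $\Delta_t:=q_t-q-z_t$. Its visited entry is updated by

$$\Delta_{t+1}=(1-\alpha_k)\Delta_t+\alpha_k\gamma\big(v_{q_t}(s_{t+1})-v_q(s_{t+1})\big).$$

The difference in brackets is at most $\|q_t-q\|$ in absolute value. Since $\sum_k\alpha_k=\infty$, we get $\limsup_t\|\Delta_t\|\le\gamma R$ on exploring paths. As $R$ is finite, the triangle inequality gives (10). If $q_0=q$, then $\Delta_0=0$ and the same argument applies to suprema.

Next, $D_k=Z_k/\alpha_k-(1/\alpha_k-1)Z_{k-1}$ with $Z_0=0$. Hence

$$Y_n=\frac{Z_n}{\alpha_n}+\sum_{k<n}\Big(1+\frac1{\alpha_k}-\frac1{\alpha_{k+1}}\Big)Z_k.$$

By (3), the coefficients are nonnegative. They sum to $n-1+1/\alpha_1$. This gives the last claim and $\limsup_n|Y_n|/n\le\limsup_n|Z_n|$, from which (11) follows. ■

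**Lemma 12 (A ledger controls the noise)** *Let $g$ be a ledger with slack $\theta$ for $q$ and $i$, and let $C:=B+2\|g\|+\theta$. From any starting history and under any behavior, there is a martingale $M$ with $\sup_t\mathbb EM_t^2\le C^2\sum_k\alpha_k^2$ such that*

$$\sup_n|Z_n|\le\theta+6\alpha_1\|g\|+2\sup_t|M_t|.\tag{12}$$

*Moreover, $\limsup_n|Z_n|\le\theta$ on almost every path that plays $i$ infinitely often.*

**Proof.** Write $\chi_t:=\chi_i(h_t,a_t)$ and $d_t:=d_t(q)$. Define

$$e_t:=\chi_t\delta_q(h_t,a_t)+Pg(h_t,a_t)-g(h_t),\qquad \xi_{t+1}:=\chi_td_t+g(h_{t+1})-g(h_t)-e_t.$$

Then $|e_t|\le\theta\chi_t$ and $\mathbb E[\xi_{t+1}\mid\mathcal F_t]=0$.

Let $t_k$ be the time of the $k$-th visit to $i$, or $\infty$ if there is none. Put $\beta_t:=\alpha_k$ for $t_k\le t<t_{k+1}$, and $\beta_t:=0$ for $t<t_1$. Then $M_t:=\sum_{u<t}\beta_u\xi_{u+1}$ is a martingale.

The sum of the $\xi$'s over any initial part of $[t_k,t_{k+1})$ telescopes. It is therefore at most $C$ in absolute value, however long the gap between visits. Thus

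$$|M_{t_{k+1}\wedge t}-M_{t_k\wedge t}|\le C\alpha_k.$$

These increments are orthogonal by optional stopping. So $\mathbb EM_t^2\le C^2\sum_k\alpha_k^2$, and $M$ converges almost surely.

Summation by parts, with $\beta_{-1}=0$, gives

$$\sum_{u<t}\beta_u(\chi_ud_u-e_u)=M_t-\beta_{t-1}g(h_t)+\sum_{u<t}(\beta_u-\beta_{u-1})g(h_u).$$

The total variation of $\beta$ is at most $2\alpha_1$. Hence the sums $U_n:=\sum_{k\le n}\alpha_k(D_k-e_{t_k})$ satisfy $|U_n|\le\sup_t|M_t|+3\alpha_1\|g\|$. They converge on almost every path that plays $i$ infinitely often.

Put $p_{k,n}:=\prod_{k<l\le n}(1-\alpha_l)$ for $k\ge1$, and $p_{0,n}:=0$. Then

$$Z_n=\sum_{k\le n}p_{k,n}\alpha_ke_{t_k}+\sum_{k\le n}(p_{k,n}-p_{k-1,n})(U_n-U_{k-1}).$$

The first sum is at most $\theta$ in absolute value. The weights in the second are nonnegative and sum to one, which proves (12). For fixed $k$, $p_{k,n}\to0$. So the second sum tends to zero whenever $U_n$ converges. ■

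The next lemma is the main step of the converse. For a plan, let $N$ be the number of times it plays $i$, and let $Y$ be the sum of $d_t(q)$ over those times. Let $E_n$ be the supremum of $|\mathbb EY|$ over all starting histories and all plans with $N\le n$.

**Lemma 13 (Imbalance can be exploited)** *For every $n\ge1$, $E_n\ge n\,\kappa_i(q)$.*

**Proof.** We construct a ledger with slack $\theta:=E_n/n$.

*One-sided bounds.* Define

$$g^\pm(h):=\sup_{\text{plans at }h}\mathbb E[\pm Y-\theta N],$$

with no restriction on $N$. Stopping at once shows $g^\pm\ge0$.

Cut any plan into blocks immediately after its visits number $n,2n,\dots$ to $i$. Conditionally on its past, each block is a plan with at most $n$ visits. At most $N/n+1$ blocks begin. Hence $|\mathbb EY|\le E_n(\mathbb EN/n+1)$, and so $g^\pm\le E_n$.

Playing $a$ and continuing with nearly optimal plans gives

$$g^\pm(h)\ge\chi_i(h,a)\big(\pm\delta_q(h,a)-\theta\big)+Pg^\pm(h,a).\tag{13}$$

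To keep the duration bounded here, continue only after a finite set of observations whose probability is close to one.

*Interpolation.* Put $\underline g:=g^+-E_n$ and $\overline g:=E_n-g^-$, so that $\underline g\le0\le\overline g$. We define $g$ by induction on the length of the history, keeping $\underline g\le g\le\overline g$. Set $g=0$ on one-letter histories.

Suppose $g(h)$ is defined, and fix $a$. Abbreviate $\chi=\chi_i(h,a)$ and $\delta=\delta_q(h,a)$. Condition (4) asks that

$$Pg(h,a)\in J:=[\,g(h)-\chi\delta-\chi\theta,\ \ g(h)-\chi\delta+\chi\theta\,].$$

By (13) and $g(h)\ge\underline g(h)$, the right end of $J$ is at least $P\underline g(h,a)$. By (13) and $g(h)\le\overline g(h)$, its left end is at most $P\overline g(h,a)$. So $J$ contains $(1-\lambda)P\underline g(h,a)+\lambda P\overline g(h,a)$ for some $\lambda\in[0,1]$. For all possible $o$, set

$$g(hao):=(1-\lambda)\underline g(hao)+\lambda\overline g(hao).$$

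Each history has a unique predecessor, so these assignments never conflict. The result satisfies (4) and $\|g\|\le E_n$. ■

### Proof of Theorem 6

**Upper bound.** Apply Lemma 12 to every pair, with slacks decreasing to $\kappa(q)$. This gives $\limsup_t\|z_t\|\le\kappa(q)$ on almost every exploring path, and (10) proves (a) for the fixed table $q$. Taking all rational tables and using (5) proves it for all tables simultaneously.

**Stability.** Suppose $\kappa(q)=0$. For each pair, fix a ledger whose slack is as small as we wish. With $\alpha_k=1/(m+k)$, both $\alpha_1$ and $\sum_k\alpha_k^2$ are at most $1/m$. By Doob's inequality, the last two terms of (12) tend to zero in probability as $m\to\infty$. This convergence is uniform over starting histories and behaviors. The supremum form of (10) now shows that $q$ is stable.

Conversely, let $q$ be stable, and take $\theta$ and $m$ as in Definition 4. Extend any plan with $N\le n$ to a behavior. By Lemma 11, $|Y|\le2\theta(n+m+1)$ with probability at least $1-\theta$. Also $|Y|\le Bn$ always. Lemma 13 gives

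$$n\kappa_i(q)\le E_n\le2\theta(n+m+1)+\theta Bn.$$

Let $n\to\infty$ and then $\theta\to0$. This proves (b).

**Lower bound.** We use countably many tasks. For each pair $i$, one task is to play $i$. By Assumption 5, some plan does this with probability at least $c$ from any history.

There is also a task for each rational table $q$, pair $i$, and rationals $0<\theta<\theta'<\kappa_i(q)$. The behavior works in stages and attempts every task infinitely often.

Suppose stage $j$ starts at time $t$ and attempts $(q,i,\theta,\theta')$. Put $n:=j(t+L+1)$. Lemma 13 provides a history and a plan $\sigma$ with $N\le n$ and $|\mathbb EY|\ge\theta'n$. Since $|Y|\le Bn$,

$$\Pr(|Y|\ge\theta n)\ge(\theta'-\theta)/B.$$

Run the corresponding plan $\sigma'$ from Assumption 5. Call the stage successful if, after at most $L$ transitions, it produces an outcome with $N\le n$ and $|Y|\ge\theta n$. Its conditional probability of success is at least $c(\theta'-\theta)/B$, which does not depend on $j$. By the conditional Borel–Cantelli lemma, almost surely every task succeeds infinitely often. In particular, the behavior is exploring.

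At the end of a successful stage, let $n'$ be the total number of visits to $i$ since time zero. At most $t+L\le n/j$ of them precede the successful outcome. Therefore

$$n'\le n(1+1/j),\qquad |Y_{n'}|\ge n(\theta-B/j).$$

It follows that $\limsup_n|Y_n|/n\ge\theta$. Letting $\theta$ increase to $\kappa_i(q)$ and applying (11) proves (c) for rational tables. Inequality (5) extends it to all tables.

Finally, if $q_t$ converges on such a path, its limit has zero imbalance. Together with (a), this gives the stated equivalence. ■

### Proof of Theorem 7

**Recurrence holds.** Let $b_h$ be the conditional law of the hidden state given $h$. From any $h'$, act uniformly for a number of steps drawn uniformly from $\{0,\dots,|\mathcal X|-1\}$. By irreducibility, every hidden state then has probability at least some $c>0$, independent of $h'$. So the resulting law dominates $c\,b_h$.

Now follow $\sigma$ as if the history were $h$, and stop if the observations are incompatible with that supposition. This verifies Assumption 5, so Theorem 6 gives $1\Leftrightarrow3$.

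The same argument, with one preliminary step, applies to hidden states in $[0,1]$ with finitely many observations, provided the initial and transition densities lie between two positive constants.

**The test implies convergence ($4\Rightarrow1$).** First start the POMDP from $\mu$. Then $b_h$ is a multiple of $\mu_h$. Put $G_i(h):=b_h\cdot g_i$. The tower rule and (9) give

$$\chi_i(h,a)\delta_{q^\circ}(h,a)+PG_i(h,a)-G_i(h)=b_h\cdot u_i(\cdot,a)=0.\tag{14}$$

Thus $G_i$ is a ledger with zero slack. By Theorem 6(a), $q_t\to q^\circ$ on almost every exploring path.

Now take the actual initial law and any exploring behavior. Extend the behavior arbitrarily to histories that are possible only under $\mu$. Since $\mu$ has full support, the actual path law is absolutely continuous with respect to the path law started from $\mu$. The conclusion therefore transfers.

**The probe detects failure ($1\Rightarrow2\Rightarrow4$).** The probe is soft and hence exploring, so $1\Rightarrow2$.

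Suppose (9) fails for $w=o_0a_0\dots o_k$, $i$ and $a$. In mode $(w,a,p)$, the last $k+1$ hidden states and the actions between them form an irreducible finite Markov chain. Its state space is the set of possible paths of length $k$ and does not depend on $p<1$. Its stationary law $\nu_p$ is therefore continuous in $p$.

In stationarity, the terms involving $g_i$ in (8) have mean zero. Also, $u_i(x,\cdot)$ has mean zero under a uniform action. Writing $x$ for the current hidden state, the stationary mean of $\chi_td_t(q^\circ)$ is thus

$$p\;\mathbb E_{\nu_p}\big[\mathbf 1\{\text{the history ends in }w\}\,u_i(x,a)\big].\tag{15}$$

As $p\to0$, the expectation tends to $|\mathcal A|^{-k}\mu_w\cdot u_i(\cdot,a)\ne0$. Fix a rational $p\in(0,p_0]$ for which (15) is nonzero.

For any fixed mode, consider the empirical frequencies of $(x_t,a_t,x_{t+1})$ within a block $j$ assigned to it. Their mean squared distance from the stationary frequencies is $O(1/j!)$, which is summable. Earlier blocks occupy a fraction $O(1/j)$ of the elapsed time. So almost surely, for every mode, the frequencies since time zero converge to that mode's stationary frequencies along the ends of its blocks.

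Suppose $q_t\to q$ on such a path. By (11), the time average of $\chi_td_t(q)$ tends to zero for every pair. Along a mode with $p=0$, this says that $q$ solves (7), so $q=q^\circ$. Along the chosen mode, it says that (15) is zero. This is a contradiction, so $q_t$ almost surely has no limit.

**Running time.** Linear systems give $\mu$ and the $g_i$, and a linear program gives $q^\circ$. To span the vectors $\mu_w$, start with the vectors $\mu\Pi_o$. Repeatedly multiply retained vectors by each $T_a\Pi_o$, and retain a product only if it increases the rank.

At most $|\mathcal X|$ vectors are retained. Each comes from a word with fewer than $|\mathcal X|$ actions, so its bit length is polynomial. It suffices to check (9) on these vectors. ■

### Remaining proofs

**Proof of Corollary 8.** A soft behavior almost surely enters a recurrent class of $\bar T$. That class is closed under every action. The behavior then plays all pairs of the class infinitely often. The other table entries are never changed or used again.

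Condition on the entire past at entry. The continuation is Q-learning in a communicating POMDP, with shifted rates that still satisfy (3). If the class passes the test, Theorem 7 gives convergence.

If a reachable class fails, the probe enters it with positive probability. The frequency argument above is unaffected by a finite initial segment, so convergence almost surely fails on that event. ■

**Proof of Theorem 9.** (a) Fix a history $h$ with $\ell$ actions and first observation $o$. Fix an action $a$, and let $i=(\phi(h),a)$.

A trial of type 0 travels to a copy of $o$ without playing $i$. It then replays the actions of $h$ for as long as the observations agree with $h$. A trial of type 1 does the same, and also plays $a$ if all of $h$ was reproduced.

Each trial plays $i$ at most $\ell+1$ times. The sum of $d_t(q)$ over those times has a conditional mean $f_0(q)$ or $f_1(q)$ that does not depend on the past. If $p_h>0$ is the probability of reproducing $h$, then

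$$f_1(q)-f_0(q)=p_h\,\delta_q(h,a).\tag{16}$$

Let stage $j$, starting at time $t$, repeat one trial $m=j(t+1)$ times. Assign every combination of $h$, $a$ and type to infinitely many stages. The type 1 trials make this behavior exploring.

By the Azuma–Hoeffding inequality and Borel–Cantelli, a stage's error sum at $i$, divided by $m$, almost surely tends to the relevant $f(q)$ along the stages of that trial. This holds first for rational $q$, and then for all $q$ by Lipschitz continuity.

Suppose $q_t\to q$ on such a path. At the end of the stage, $i$ has been played at most $(\ell+2)m$ times. Earlier stages contribute at most $Bm/j$ to its error sum. So (11) forces $f_0(q)=f_1(q)=0$. By (16), $\delta_q\equiv0$, which contradicts the hypothesis.

(b) The linear test does not involve the initial law, so we may start from $\mu$. A QDP is a BDP. Conversely, suppose the test holds. Fix $i=(s,a)$ and an action $a'\ne a$.

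By (14), $G_i$ is a martingale when $a'$ is played forever. Hence $G_i(h)=b_hT_{a'}^tg_i$ for all $t$. Since $T_{a'}$ has one recurrent class, the Cesàro limit of the right side does not depend on $h$. So every $G_i$ is constant, and (14) gives $\delta_{q^\circ}(h,a)=0$ everywhere. ■

**Proof of Proposition 10.** With $\alpha_k=1/k$ we have $Z_n=Y_n/n$. Apply Lemma 12 to the pairs played infinitely often and sum over pairs. Almost surely,

$$\limsup_t\frac1t\Big|\sum_{u<t}d_u(q)\Big|\le\kappa(q).$$

Since $q(s,a)\le v_q(s)$, summing (1) gives

$$\sum_{u<t}r(o_{u+1})\le\sum_{u<t}d_u(q)+(1-\gamma)\sum_{u<t}v_q(s_u)+\gamma\big(v_q(s_0)-v_q(s_t)\big).$$

Equality holds for the greedy policy. Dividing by $t$ proves both claims. ■

**Model-based learning has the same boundary.** Let $\hat q_t$ solve the Bellman equation of the empirical MDP on $\mathcal S$, and let $\hat F_t$ be its Bellman operator. The entries of $\hat F_tq-q$ are the averages $Y_n/n$. By contraction,

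$$(1-\gamma)\|\hat q_t-q\|\le\|\hat F_tq-q\|\le(1+\gamma)\|\hat q_t-q\|.$$

This replaces Lemma 11. So Theorem 6(a) and (c), Theorem 7 and Theorem 9 also hold for $\hat q_t$.

## 7 Example Domains

**Private decks.** Take a finite MDP with rational transition probabilities and optimal table $q$. Give each pair a deck of cards $(r,s')$ in the corresponding proportions, and refill it when empty. The dealing order may depend arbitrarily on the history. A fixed cyclic order gives a controlled rotor walk [Holroyd and Propp, 2010].

Let $g(h)$ be the sum of the TD errors of the cards remaining in deck $i$. A full deck has sum zero, so $\chi_td_t(q)+g(h_{t+1})-g(h_t)=0$ on every path. The process is therefore a BDP.

For instance, take one state and two actions, each of which pays $0,1,0,1,\dots$ on successive uses. Every table has $\|\delta_q\|\ge1/2$, so by (6) the aggregation error exceeds $1/4$. Yet Q-learning converges under every exploring behavior. Hence QDP $\subsetneq$ BDP.

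**A shared coin.** Take one state and two actions. Each observation shows a fresh fair coin $\zeta\in\{-1,1\}$, and the next reward is $\eta\zeta$ for either action, where $0<\eta\le1$. Then $Q^*(h,a)=\eta\zeta$, and the zero table has $\kappa(0)\le\eta$.

Under uniform exploration, the learner sees an MDP with zero mean rewards, and $q_t\to0$. Now play the first action exactly when $\zeta=1$. The learner sees deterministic rewards $\eta$ and $-\eta$, and its first entry tends to $\eta/(1-\gamma)$. So Theorem 6(a) holds with equality at $q=0$. The two limits differ, so this process is not a BDP for any $\eta>0$.

**A two-state cycle.** Take two alternating states, one action and zero rewards. The table $q=(1,-1)$ has constant errors $\mp(1+\gamma)$, which no bounded ledger can reduce. So $\kappa(q)=1+\gamma$. Since $q_t\to0$, Theorem 6(c) holds with equality.

**Rare bursts.** Take one state and one action. Pay 1 at the times in $\bigcup_j[4^j,4^j+j]$ and 0 otherwise. There are arbitrarily long runs of both rewards, so every table has imbalance at least $1/2$. However, (3) implies $\alpha_k=O(k^{-1/2})$, so the rates are summable over the bursts. Lemma 11 then gives $q_t\to0$. Some recurrence assumption is therefore needed in Theorem 6(c).

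**Committed actions.** In a quasi-Markov domain [Eberhard *et al.*, 2026], the agent observes only its state. On entering a state $s$, the hidden state is drawn from a law that depends only on $s$. Suppose the agent holds its action until the state changes, and the expected remaining length of a stay is bounded.

Let $q$ make the expected sum of TD errors over one stay zero for every pair. After division by the expected length of the stay, this is an MDP Bellman equation, so such a $q$ exists. Let $g(h)$ be the expected remaining sum if a stay under pair $i$ is in progress, and zero otherwise.

Then (4) holds with zero slack at every $(h,a)$ that a committed behavior can produce. Lemma 12 uses (4) nowhere else. So discounted committed Q-learning converges under every exploring committed behavior, including adaptive ones.

**Probabilistic automata.** Theorem 7 decides whether the imbalance vanishes. No algorithm can do the same for its size or for the greedy policy.

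**Proposition 14 (Limits of the test)** *Let $\gamma=0$, $\alpha_k=1/k$ and $|\mathcal S|=1$. No algorithm distinguishes the following two kinds of finite communicating POMDP.*

*(i) Some table has imbalance at most $1/8$, and the greedy action almost surely stabilizes under every exploring behavior.*

*(ii) Every table has imbalance at least $3/8$, and the greedy action almost surely changes infinitely often under some exploring behavior.*

**Proof.** It is undecidable whether a probabilistic automaton accepts every word with probability at most $1/4$ or some word $w$ with probability above $3/4$, given that one of these holds [Madani *et al.*, 2003].

Add a letter $\bot$ that leads to a rejecting sink. The actions are the letters, which pay 0, and two more. The action *safe* pays $1/2$ and leaves the automaton unchanged. The action *test* pays 1 in an accepting state and 0 otherwise, and resets the automaton. Only rewards are observed. Restricted to its reachable states, this POMDP is communicating.

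In the first case, take the table with value 0 on letters, $1/2$ on *safe* and $1/8$ on *test*. It has $\|\delta_q\|\le1/8$. By Theorem 6(a), *safe* is eventually the only greedy action.

In the second case, alternate rapidly growing blocks that repeat "$w$, *test*" and "$\bot$, *test*". Between blocks, play every action once, ending with *test*. By the law of large numbers, the entry of *test* has lower limit 0 and upper limit at least $3/4$. So the greedy action changes infinitely often, and Theorem 6(a) gives $\kappa(q)\ge3/8$ for every $q$. ■

## 8 Conclusion

Balance characterizes the stability of Q-learning in every history-based process. Under recurrence, it also characterizes convergence under all exploring behaviors. For finite POMDPs, the condition can be checked in polynomial time and is exposed by one nearly uniform behavior. This answers the question about approximate aggregation for guarantees that hold under every exploring behavior: in a recurrent domain, an inexact aggregation keeps the guarantee exactly when it is balanced, and in a restartable task it never does.

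These results do not classify convergence under one prescribed exploration rule, which may succeed outside BDP. They also assume a table and a discount factor below one. A natural next question is whether ledgers characterize behavior-independent limits under linear function approximation.
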